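# Optimal product transcription and near-exact failure risk estimation for Gaussian chance constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joint chance constraints are enforced through deterministic upper bounds on the failure risk. The bounds of Caleb, Armellin and Lizy-Destrez require linearisation, and their conservatism diverges with the number $d$ of constraints. This work improves both their transcription and their risk estimate. First, a product transcription of linear complexity is given for arbitrary convex constraints with unequal risks and unknown dependence. It is the best dimension-free product bound, and it is attained up to one of its $d$ factors. Second, a deterministic polynomial-time risk estimate is given that is safe for every covariance. It is within a factor $1+\varepsilon$ of the true risk when the correlation matrix has bounded local dimension, and the degree of the polynomial does not depend on $\varepsilon$. This condition allows arbitrarily many correlations arbitrarily close to one, as arise from dense time grids and thrust-norm constraints.

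**Keywords:** Joint chance constraints; Gaussian correlation inequality; Transcription methods; Failure risk estimation

## 1 Introduction

A robust trajectory must satisfy many constraints at once, with a prescribed probability. This probability is a high-dimensional integral, so solvers replace it by a sufficient condition, called a transcription. Any slack in that condition is paid for in performance.

Caleb, Armellin and Lizy-Destrez [1] proposed a first-order transcription and a $d$-th order risk estimate for linearised constraints. Both use only the individual safety margins, and the transcription requires margins of order $\sqrt d$ standard deviations. This raises two questions. What is the best guarantee that the individual risks can provide? How close to the true risk can a deterministic polynomial-time method get when it also uses the correlations?

We answer the first question up to a single factor, for all convex constraints and without linearisation. For the second, we reach conservatism arbitrarily close to one under a local condition on the correlations, and a factor $d^\kappa$, for any fixed $\kappa>0$, without it.

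Section 2 sets the notation and reviews earlier work. Section 3 presents the transcription and Section 4 the risk estimate. Section 5 gives two test cases, and Section 6 concludes. The proofs are collected in the Appendix.

## 2 Background

Let $\mu$ be the standard Gaussian measure, and let $\Phi$ and $\varphi$ be the standard normal distribution function and density. With a Gaussian state and affine feedback, the constraint vector $\boldsymbol y\in\mathbb R^d$ is a function of $\boldsymbol z\sim\mu$. The chance constraint is $\beta_{\rm R}\le\beta$, where $\beta_{\rm R}=1-\mathbb P(\boldsymbol y\preceq\boldsymbol 0)$. An estimate $\beta_{\rm T}$ is *safe* if $\beta_{\rm T}\ge\beta_{\rm R}$.

Linear constraints are normalised as
$$Y_i=y_i/\sigma_i=\langle \boldsymbol v_i,\boldsymbol z\rangle-r_i,\qquad \|\boldsymbol v_i\|=1,$$
with margins $r_i=-\bar y_i/\sigma_i$ and correlations $R_{ij}=\langle\boldsymbol v_i,\boldsymbol v_j\rangle$. The matrix $\boldsymbol R$ may be singular. Complexity counts real arithmetic operations and evaluations of elementary functions and of $\Phi$.

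### 2.1 Methods based on individual risks

The first-order estimate of [1] is $\Psi_d(\min\boldsymbol r)$, where $\Psi_d(t)=\mathbb P(\chi_d^2>t^2)$. Their $d$-th order estimate lies between $\Psi_d(\max\boldsymbol r)$ and this value. Boole's inequality gives $\sum_i(1-\Phi(r_i))$, which is usually far smaller.

The product of the individual success probabilities is a valid lower bound for non-negative correlations [2], for symmetric slabs [3], and for symmetric convex sets by Royen's theorem [4]. Nakamura and Tsuji [5] extended it to centred convex sets; see also [6]. It fails for general one-sided constraints.

Mulgund [7] centred half-lines by exponential tilting, an idea also used by Bakshi [8]. Mulgund [9] then proved that the regular simplex is the worst case for linear constraints with *equal* margins. Section 3 treats unequal margins and non-linear constraints.

### 2.2 Methods using the correlations

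The Hunter–Worsley bound [10] subtracts pairwise overlaps along a spanning tree, but its conservatism can grow as a power of $d$ (Section 5.2). Importance sampling [11] attains relative accuracy in polynomial time, but it can underestimate the risk.

Among deterministic methods, Meka [12] approximates the expected maximum of a Gaussian vector within a factor $1+\varepsilon$, which does not determine the risk within a bounded factor. The generator of Chattopadhyay, De and Servedio [13] gives the risk to a fixed additive error in quasi-polynomial time. Barvinok [14] treats Gaussian integrals under a weak-dependence condition.

## 3 Product transcription for convex constraints

For $r>0$, define
$$h(r)=\min_{a\ge0}\,e^{a^2/2}\,\Phi(r-a).$$

**Theorem 1 (Product transcription).** *Suppose that each set $\{\boldsymbol z:y_i\le0\}$ is closed and convex, and that $\mathbb P(y_i\le0)\ge\Phi(r_i)$ with $r_i>0$. Then*
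$$\mathbb P(\boldsymbol y\preceq\boldsymbol 0)\ \ge\ \prod_{i=1}^d h(r_i).\tag{1}$$
*In particular, $\sum_i\ln h(r_i)\ge\ln(1-\beta)$ implies $\beta_{\rm R}\le\beta$.*

For linear constraints, $r_i$ is the usual margin. For a non-linear constraint, any bound on its own risk supplies $r_i$. The transcription has $d$ terms, and it is convex in $\boldsymbol r$ because $\ln h$ is a minimum of concave functions. Its risk estimate is $\beta_{{\rm T},h}=1-\prod_ih(r_i)$.

**Remark 1.** For $r\ge2$, one has $\Phi(r)e^{-0.72\varphi(r)^2}\le h(r)\le\Phi(r)$. Thus arbitrary dependence costs only a small, explicit correction to the formula for independent constraints.

Let $\beta_*(\boldsymbol r)$ be the supremum of $\beta_{\rm R}$ over all linear constraints with margins $\boldsymbol r$. Every safe estimate computed from $\boldsymbol r$ alone, including those of [1], is at least $\beta_*(\boldsymbol r)$.

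**Theorem 2 (Optimality).** *For every $d\ge2$ and all $r_1,\dots,r_d>0$, there are linear constraints with these margins, and weights $w_i>0$ summing to one, such that*
$$\mathbb P(\boldsymbol y\preceq\boldsymbol 0)\le\prod_{i=1}^dh(r_i)^{1-w_i}.\tag{2}$$
*Consequently, every non-negative function that can replace $h$ in (1) for all $d$ is pointwise at most $h$. Moreover,*
$$0\le\beta_{{\rm T},h}-\beta_*(\boldsymbol r)\le1-h(\min\boldsymbol r).$$
*If $\min\boldsymbol r\ge2$, this difference is also at most $0.72\sum_i\varphi(r_i)^2$.*

The proof of Theorem 1 combines the doubling argument of [5] with tilting as in [7]. The proof of Theorem 2 uses Ball's form of the Brascamp–Lieb inequality [15]. The contribution is the optimal factor and the two-sided bound for unequal risks. Boole's bound can be smaller when there are few constraints, and [9] is exact for equal linear margins.

## 4 Risk estimation and conservatism

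### 4.1 Risk estimation

By Theorem 2, any substantial further gain must come from the correlations.

**Definition.** The matrix $\boldsymbol R$ has *local dimension at most $m$ at scale $\kappa$* if the following holds for every $i$ and every $s\in(0,1]$. Any subset of $\{\boldsymbol v_j:R_{ij}>1-\kappa\}$ whose points are more than $s$ apart has at most $(2/s)^m$ elements.

This places no restriction on correlations below $1-\kappa$, or on the number of correlations close to one. Two examples follow from elementary packing bounds.

- If each of these neighbourhoods spans at most $k$ dimensions, then $m=2k$ works.
- Suppose that the constraints are indexed by time, with $\|\boldsymbol v(t)-\boldsymbol v(t')\|\le L|t-t'|^\alpha$ and with correlation at most $1-\kappa$ for $|t-t'|\ge1$. Then $m$ depends only on $L$ and $\alpha$, whatever the horizon and the time grid.

**Theorem 3 (Near-exact failure risk estimation).** *There is an absolute constant $C$ with the following property. For fixed $\kappa,\varepsilon\in(0,1]$ and $m\ge1$, a deterministic algorithm takes any $d$ linear constraints and returns a number $\beta_{{\rm T},\kappa}$ in $\mathcal O_{\kappa,m,\varepsilon}\big((d/\beta_{\rm R})^{C/\kappa^2}\big)$ operations, such that:*

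*(i) for every covariance, $\beta_{\rm R}\le\beta_{{\rm T},\kappa}\le(1+\varepsilon)d^{\kappa}\beta_{\rm R}$;*

*(ii) if $\boldsymbol R$ has local dimension at most $m$ at scale $\kappa$, then $\beta_{{\rm T},\kappa}\le(1+\varepsilon)\beta_{\rm R}$.*

Since nearly parallel constraints are allowed, the theorem also handles thrust-norm bounds without linearisation.

**Corollary 1.** *Fix $k,q,\kappa,\varepsilon$. Consider $d$ closed convex constraints, each given by a membership test on at most $k$ linear forms of $\boldsymbol z$. Suppose that each group of forms has a canonical correlation above $1-\kappa$ with at most $q$ other groups. Then there is a deterministic test, of complexity polynomial in $d/\beta$, that accepts only if $\beta_{\rm R}\le\beta$ and accepts whenever $\beta_{\rm R}\le(1-\varepsilon)\beta$.*

### 4.2 Conservatism

The conservatism metric of [1] is
$$\gamma=\frac{\beta_{\rm T}}{\beta_{\rm R}}\sqrt{\frac{1-\beta_{\rm R}^2}{1-\beta_{\rm T}^2}}.$$
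In case (ii) of Theorem 3, with $\beta_{\rm R}\le1/2$ and $\varepsilon\le1/4$, it satisfies
$$1\le\gamma\le(1+\varepsilon)\sqrt{3/(4-(1+\varepsilon)^2)}\le1+2\varepsilon$$
for every $d$. A minimum of safe estimates is safe, so the new estimates can always be combined with those of Section 2.

## 5 Numerical application

### 5.1 Unequal risks with unknown dependence

Consider 100 linear constraints of risk $10^{-3}$ and 1000 of risk $10^{-4}$. Their margins are about $3.090$ and $3.719$. Table 1 compares the safe estimates with the risk attained by independent constraints.

**Table 1.** Risk estimates for 1100 constraints.

| Method | Risk [%] |
|---|---|
| First-order and $d$-th order [1] | $>99.9$ |
| Regular simplex at the smallest margin [9] | $>66$ |
| Boole | $20.00$ |
| Theorem 1, using Remark 1 | $18.21$ |
| Independent constraints (attained) | $18.13$ |

The value $18.21\%$ remains valid for non-linear convex constraints with the same risks.

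### 5.2 Correlated constraints in high dimension

Let $Y_i=\frac{\sqrt3}2z_0+\frac12z_i-r$, where $1-\Phi(r)=1/d$. The function $r+\max_iY_i$ is 1-Lipschitz in $\boldsymbol z$ and has mean at most $\frac12\sqrt{2\ln d}$. Gaussian concentration therefore gives $\beta_{\rm R}\le d^{-1/4+o(1)}$.

Every safe estimate based on the margins is at least $1-1/e$, since it must also cover independent constraints. The Hunter–Worsley bound tends to one, since each pairwise overlap is $o(1/d)$. All of these lose a factor of at least $d^{1/4-o(1)}$. Theorem 3 with $\kappa=1/4$ loses at most $1+\varepsilon$.

## 6 Conclusion

The product transcription removes the linearisation assumption for convex constraints, keeps linear complexity, and is optimal among dimension-free product bounds. When the covariance is used, conservatism arbitrarily close to one is attainable deterministically in polynomial time under bounded local dimension.

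The second result is a complexity guarantee: the constant $C$ is very large, and the algorithm has not been implemented. A factor $1+\varepsilon$ in polynomial time for *every* covariance is not established here.

## Appendix

### Proof of Theorem 1

Let $K_i=\{\boldsymbol z:y_i\le0\}$. Since $\mu(K_i)>1/2$, the origin is interior to $K_i$. Hence $\boldsymbol a\mapsto\int_{K_i}e^{\langle\boldsymbol a,\boldsymbol z\rangle}d\mu$ is coercive, and it attains its minimum $L_i$ at some $\boldsymbol a_i$. Its gradient vanishes there, so
$$f_i=L_i^{-1}e^{\langle\boldsymbol a_i,\cdot\rangle}\mathbf 1_{K_i}$$
is the density, with respect to $\mu$, of a centred law.

Among sets of given measure, the integral of $e^{\langle\boldsymbol a_i,\cdot\rangle}$ is smallest on a half-space. Thus
$$L_i\ge e^{\|\boldsymbol a_i\|^2/2}\,\Phi(r_i-\|\boldsymbol a_i\|)\ge h(r_i).$$

Define the doubling operator
$$(\mathcal Df)(\boldsymbol x)=\int f\Big(\frac{\boldsymbol x+\boldsymbol z}{\sqrt2}\Big)f\Big(\frac{\boldsymbol x-\boldsymbol z}{\sqrt2}\Big)\,d\mu(\boldsymbol z).$$
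It is monotone on non-negative functions, it preserves log-concavity by Prékopa's theorem, and $\int\mathcal Df\,d\mu=(\int f\,d\mu)^2$.

Royen's theorem [4] states that $\mu(K\cap L)\ge\mu(K)\mu(L)$ for origin-symmetric convex sets. Integration over level sets and induction give $\int\prod_i g_i\,d\mu\ge\prod_i\int g_i\,d\mu$ for bounded even log-concave functions $g_i$. The integrand defining $\mathcal D$ is even in $\boldsymbol z$. Hence $\mathcal D(\prod_i g_i)\ge\prod_i\mathcal Dg_i$ for all bounded log-concave $g_i$. Iterating $j$ times gives
$$\mu\Big(\bigcap_iK_i\Big)^{2^j}\ge\int\prod_i\mathcal D^j\mathbf 1_{K_i}\,d\mu=\Big(\prod_iL_i\Big)^{2^j}\int e^{-2^{j/2}\langle\sum_i\boldsymbol a_i,\boldsymbol x\rangle}\prod_i\mathcal D^jf_i(\boldsymbol x)\,d\mu(\boldsymbol x).$$

The measure $(\mathcal D^jf_i)\mu$ is the law of a normalised sum of $2^j$ independent vectors with law $f_i\mu$. These vectors are centred, with bounded Lebesgue density and finite covariance. By the local central limit theorem [16], the Lebesgue densities of the sums converge uniformly to a Gaussian density.

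All the $\mathcal D^jf_i$ are therefore bounded below by a positive constant on the unit ball for large $j$. The last integral is then at least $c\,e^{-c'2^{j/2}}$, with $c>0$ and $c'$ independent of $j$. Taking $2^j$-th roots and letting $j\to\infty$ gives $\mu(\bigcap_iK_i)\ge\prod_iL_i$. ∎

### Proof of Remark 1

The upper bound follows by taking $a=0$. The function $a^2/2+\ln\Phi(r-a)$ is a log-Laplace transform, so it is convex. Its minimiser satisfies $a=\varphi(r-a)/\Phi(r-a)>0$. Concavity of $\ln\Phi$ gives $\ln\Phi(r)\le\ln\Phi(r-a)+a^2$, and so $h(r)\ge\Phi(r)e^{-a^2/2}$.

For $r\ge2$ and $a_0=1.2\varphi(r)$, we have $ra_0\le0.13$ and $\Phi(r-a_0)\ge0.97$. Hence
$$\varphi(r-a_0)/\Phi(r-a_0)\le e^{0.13}\varphi(r)/0.97<a_0.$$
The derivative is thus positive at $a_0$, so $a<a_0$. ∎

### Proof of Theorem 2

Let $a_i>0$ attain the minimum defining $h(r_i)$. Since $d\ge2$, there is $t>0$ for which the numbers $w_i=ta_i^2/(1+ta_i^2)$ sum to one. Let $\boldsymbol P$ be the orthogonal projection onto $\boldsymbol b^\perp$, where $\boldsymbol b=(\sqrt{w_i})_i$. Set $c_i=1-w_i$ and $\boldsymbol v_i=\boldsymbol P\boldsymbol e_i/\sqrt{c_i}$. These are unit vectors, and
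$$\sum_ic_i\boldsymbol v_i\boldsymbol v_i^{\rm T}=\boldsymbol P,\qquad\sum_ic_ia_i\boldsymbol v_i=t^{-1/2}\boldsymbol P\boldsymbol b=\boldsymbol 0.$$

Under the first identity, the geometric Brascamp–Lieb inequality [15], written for the Gaussian measure, states that
$$\int\prod_if_i(\langle\boldsymbol v_i,\boldsymbol z\rangle)^{c_i}\,d\mu\le\prod_i\Big(\int_{\mathbb R} f_i\,\varphi\Big)^{c_i}$$
for non-negative $f_i$. Take $f_i(x)=e^{a_ix}\mathbf 1_{x\le r_i}$. By the second identity, the exponentials on the left cancel. The integrals on the right equal $h(r_i)$, which proves (2).

If $\tilde h$ can replace $h$, then equal margins give $\tilde h(r)^d\le h(r)^{d-1}$ for all $d$, so $\tilde h\le h$. From (1) and (2),
$$0\le\beta_{{\rm T},h}-\beta_*\le1-\prod_ih(r_i)^{w_i}\le1-h(\min\boldsymbol r).$$
The last assertion follows from Remark 1 and $\beta_*\ge1-\prod_i\Phi(r_i)$. ∎

### A cubature lemma

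For a parameter $T$, put $\ell=(\ln T)/300$. Let $[x]$ denote truncation to $[-\ell,\ell]$, applied coordinatewise, and let $\theta(x)=[Tx]$.

A function on $\mathbb R^J$ has *level 0* if it has the form $\exp(x_p+\theta(x_q))$. It has *level $j+1$* if it is the reciprocal of a finite sum of functions of level $j$.

**Lemma 1.** *Let $T$ exceed an absolute constant. Let $F$ have level 3, with $J$ and the length of its formula at most $e^T$. Let $\boldsymbol G$ be a Gaussian vector in $\mathbb R^J$ with variances at most $T$. Then $\mathbb EF(\boldsymbol G)$ can be computed deterministically within a factor $1\pm1/T$ in $e^{\mathcal O(T)}$ operations.*

The proof splits the Gaussian into independent increments and replaces them one at a time, as in Kane [17]. It uses projections as in [12,13], and a series from von Neumann's rejection method. The point is that $\mathcal O(T/\ln T)$ increments with $T^{\mathcal O(1)}$ values each are enough.

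**Proof.** Put $A=e^{3\ell}=T^{1/100}$ and $S=\lceil C_1T/\ln T\rceil$, with $C_1$ a large absolute constant. Write $\boldsymbol G$ as its mean plus $S$ independent copies of a centred Gaussian vector $\boldsymbol\xi$. The variances of $\boldsymbol\xi$ are at most $\tau=(\ln T)/C_1$.

For a base point $\boldsymbol x$, let $f^{\boldsymbol x}(\boldsymbol u)=f(\boldsymbol x+\boldsymbol u)/f(\boldsymbol x)$. If $f=1/\sum_\alpha f_\alpha$, then
$$1/f^{\boldsymbol x}=\sum_\alpha q_\alpha f_\alpha^{\boldsymbol x},\qquad q_\alpha=f(\boldsymbol x)f_\alpha(\boldsymbol x),\qquad\sum_\alpha q_\alpha=1.\tag{3}$$
By induction, $1/A\le f^{\boldsymbol x}\le A$ on the cube $[-\ell,\ell]^J$, at every level.

We construct a probability law $\nu$ on this cube, with $T^{\mathcal O(1)}$ atoms, such that
$$|\mathbb E_\nu F^{\boldsymbol x}-\mathbb EF^{\boldsymbol x}(\boldsymbol\xi)|\le T^{-3}\quad\text{for all }\boldsymbol x.\tag{4}$$
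This proves the lemma. Indeed, replacing one increment by $\nu$ changes the expectation by a factor $1\pm2AT^{-3}$, and $S\le T$. After all the replacements, the expectation is a sum of $T^{\mathcal O(S)}=e^{\mathcal O(T)}$ terms.

*Step 1: truncation.* Take $C_1$ large enough that $8\tau\le\ell$. At level 0, both $f^{\boldsymbol x}(\boldsymbol\xi)$ and its reciprocal have $L^{16}$ norm at most $e^{2\ell+8\tau}\le A$. These bounds pass to every level, by (3) and by Jensen's inequality $f^{\boldsymbol x}\le\sum_\alpha q_\alpha/f^{\boldsymbol x}_\alpha$.

Let $e_f=f^{\boldsymbol x}(\boldsymbol\xi)-f^{\boldsymbol x}([\boldsymbol\xi])$. At level 0 it vanishes unless one of two coordinates is truncated, so
$$\|e_f\|_8\le2A\big(4e^{-\ell^2/(2\tau)}\big)^{1/16}.$$
At higher levels, $e_f=-f^{\boldsymbol x}(\boldsymbol\xi)f^{\boldsymbol x}([\boldsymbol\xi])\sum_\alpha q_\alpha e_{f_\alpha}$. Hölder's inequality gives $\|e_f\|_p\le A^2\max_\alpha\|e_{f_\alpha}\|_{2p}$ for $p=4,2,1$. Thus $\|e_F\|_1\le T^{-4}$ if $C_1$ is large enough.

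*Step 2: reduction to few coordinates.* Let $k=\lceil A^3\rceil$ and
$$H(t_1,\dots,t_k)=\frac1A\sum_{i=0}^k\prod_{j=1}^i\Big(1-\frac{t_j}A\Big).$$
This function maps $[1/A,A]^k$ into $[1/A,A]$, and it is $k^2$-Lipschitz there in the maximum norm. If its arguments are independent with common mean $t$, then
$$\mathbb EH=\frac{1-(1-t/A)^{k+1}}t,\qquad0\le(1-t/A)^{k+1}\le e^{-A}.$$

Define a random function $\hat f$ recursively. At level 0, set $\hat f=f^{\boldsymbol x}$. At a higher level, draw $k$ independent indices from $(q_\alpha)$ and apply $H$ to independent copies of the corresponding $\hat f_\alpha$. By (3),
$$\mathbb E\hat F(\boldsymbol u)=(1+\mathcal O(e^{-A}))F^{\boldsymbol x}(\boldsymbol u)$$
uniformly on the cube.

Every realisation of $\hat F$ has the form $Q_{\boldsymbol c}(\boldsymbol u_I)$, where $I$ is a tuple of $D=2k^3\le T^{1/10}$ indices. Here $Q_{\boldsymbol c}(t_1,\dots,t_D)$ consists of three layers of $H$, applied to the numbers
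$$\exp\big(t_{2j-1}+\theta(c_j+t_{2j})-\theta(c_j)\big),\qquad 1\le j\le k^3.$$
We may assume $|c_j|\le T$, because the difference of the two $\theta$ terms vanishes on the cube when $|c_j|\ge T$.

The function $Q_{\boldsymbol c}([\boldsymbol t])$ takes values in $[0,A]$. Its Lipschitz constant in $(\boldsymbol c,\boldsymbol t)$, for the maximum norm, is at most $k^6A(1+3T)\le T^2$. To obtain (4), it now suffices to match $\mathbb EQ_{\boldsymbol c}([\boldsymbol\xi_I])$ within $\mathcal O(T^{-4})$, for all $\boldsymbol c$ and $I$.

*Step 3: first dimension reduction.* Let $\boldsymbol b_1,\dots,\boldsymbol b_J$ have the covariance of $\boldsymbol\xi$ as their Gram matrix. The deterministic Johnson–Lindenstrauss lemma [18] maps $J$ vectors into dimension $\mathcal O(\eta^{-2}\ln(2J))$, in time polynomial in the input size and $1/\eta$. It preserves squared norms and squared distances within a factor $1\pm\eta$.

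With $\eta=T^{-21}$, we obtain vectors $\boldsymbol b_p'\in\mathbb R^n$, where $D\le n\le T^{\mathcal O(1)}$, and the inner products change by at most $T^{-20}$. Let $\xi_p'=\langle\boldsymbol b_p',\boldsymbol g\rangle$, with $\boldsymbol g$ standard Gaussian.

The covariances of $\boldsymbol\xi_I$ and $\boldsymbol\xi'_I$ differ by at most $DT^{-20}$ in operator norm. Their square roots therefore differ by at most $\sqrt D\,T^{-10}$, which gives a coupling with mean distance at most $DT^{-10}$. Replacing $\boldsymbol\xi$ by $\boldsymbol\xi'$ costs at most $DT^{-8}$.

*Step 4: second dimension reduction.* Let $n_1=\lceil\sqrt T\rceil$. Construct a random $n_1\times n$ matrix $\boldsymbol B$ whose joint moments up to order 200 are those of independent standard Gaussians. To do so, add independent 101-point Gauss–Hermite entries one at a time, and reduce the support after each addition by Carathéodory's theorem. The result has bounded entries and $T^{\mathcal O(1)}$ atoms.

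Let $\boldsymbol\omega$ be independent of $\boldsymbol B$ and uniform on the unit sphere of $\mathbb R^{n_1}$. We claim that, for each $n\times D$ matrix $\boldsymbol U$ with orthonormal columns, $\boldsymbol U^{\rm T}\boldsymbol B^{\rm T}\boldsymbol\omega$ is within $\mathcal O(T^{-5})$ of a standard Gaussian in total variation.

Put
$$\boldsymbol W=\boldsymbol B\boldsymbol U,\qquad\boldsymbol\Delta=\boldsymbol W^{\rm T}\boldsymbol W/n_1-\mathbb I,\qquad\zeta=4D\|\boldsymbol\Delta\|_{\rm F}.$$
Given $\boldsymbol W$ with $\zeta\le1$, the vector $\boldsymbol W^{\rm T}\boldsymbol\omega$ has density
$$p_{\boldsymbol\Delta}(\boldsymbol u)=c_{n_1,D}\det(\mathbb I+\boldsymbol\Delta)^{-1/2}\Big(1-\frac{\boldsymbol u^{\rm T}(\mathbb I+\boldsymbol\Delta)^{-1}\boldsymbol u}{n_1}\Big)_+^{(n_1-D-2)/2}.$$

Fix $\|\boldsymbol u\|^2\le4D$. For complex $t$ with $|t|\zeta\le2$, we have $\|t\boldsymbol\Delta\|\le1/(2D)$, and so
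$$|\ln\det(\mathbb I+t\boldsymbol\Delta)|\le1,\qquad|\boldsymbol u^{\rm T}((\mathbb I+t\boldsymbol\Delta)^{-1}-\mathbb I)\boldsymbol u|\le4.$$
Since $4D+4\le n_1/2$, the ratio $p_{t\boldsymbol\Delta}(\boldsymbol u)/p_{\boldsymbol 0}(\boldsymbol u)$ extends analytically to this disc, with modulus at most $e^5$. Its $j$-th Taylor coefficient is a polynomial of degree $j$ in $\boldsymbol\Delta$, bounded by $e^5(\zeta/2)^j$ by Cauchy's estimate.

Let $P_{\boldsymbol u}(\boldsymbol\Delta)$ be the sum of the coefficients with $j<100$. Considering $\zeta\le1$ and $\zeta>1$ separately gives
$$\big|\mathbf 1_{\zeta\le1}\,p_{\boldsymbol\Delta}(\boldsymbol u)/p_{\boldsymbol 0}(\boldsymbol u)-P_{\boldsymbol u}(\boldsymbol\Delta)\big|\le2e^5\zeta^{100}.$$
Both $P_{\boldsymbol u}(\boldsymbol\Delta)$ and $\zeta^{100}$ are polynomials of degree at most 200 in $\boldsymbol B$. They therefore have the same expectations as for a Gaussian matrix. In the Gaussian case, each entry of $\boldsymbol\Delta$ is an average of $n_1$ independent centred variables with bounded moments, so
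$$\mathbb E\zeta^{100}=\mathcal O\big((D^2/\sqrt{n_1})^{100}\big)=\mathcal O(T^{-5}).$$

It follows that the two functions $\mathbf 1_{\|\boldsymbol u\|^2\le4D}\,\mathbb E[\mathbf 1_{\zeta\le1}p_{\boldsymbol\Delta}(\boldsymbol u)]$, for our matrix and for a Gaussian matrix, differ by $\mathcal O(T^{-5})$ in $L^1$. Each defines a measure dominated by the corresponding law of $\boldsymbol W^{\rm T}\boldsymbol\omega$. For a Gaussian matrix, that law is exactly standard Gaussian, and the omitted mass is at most $\mathbb E\zeta^{100}+\mathbb P(\chi^2_D>4D)=\mathcal O(T^{-5})$. This proves the claim.

Choose $\boldsymbol U$ with range containing the vectors $\boldsymbol b'_p$, $p\in I$. Replacing $\boldsymbol g$ by $\boldsymbol B^{\rm T}\boldsymbol\omega$ then costs $\mathcal O(AT^{-5})$.

*Step 5: discretising the sphere.* For fixed $\boldsymbol B$, the remaining test functions have the form $\boldsymbol\omega\mapsto Q_{\boldsymbol c}([\boldsymbol V\boldsymbol\omega])$, where $\boldsymbol V$ is a $D\times n_1$ matrix with entries bounded by $T^{\mathcal O(1)}$. They are $T^{\mathcal O(1)}$-Lipschitz in $\boldsymbol c$, $\boldsymbol V$ and $\boldsymbol\omega$. A grid of parameters thus gives a uniform $T^{-4}$-net of $\exp(\mathcal O(Dn_1\ln T))=e^{o(T)}$ functions.

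Round a standard Gaussian vector to a grid in $[-T,T]^{n_1}$ that avoids the origin, and normalise it. With a sufficiently small inverse-polynomial mesh, this gives an explicit law with $e^{o(T)}$ atoms that integrates every test function within $T^{-4}$.

By Hoeffding's inequality, $\lceil T^{10}\rceil$ independent draws from this law reproduce the means of all functions in the net within $T^{-4}$, except with probability at most $e^{o(T)}e^{-2T^2/A^2}<1$. The method of conditional expectations, applied to the sum of the exponential moment bounds [19], finds such a list deterministically in $e^{\mathcal O(T)}$ operations.

Finally, let $\nu$ be the law of $([\langle\boldsymbol B\boldsymbol b_p',\boldsymbol\omega\rangle])_{p\le J}$, with $\boldsymbol\omega$ uniform on this list. It has $T^{\mathcal O(1)}$ atoms and does not depend on $\boldsymbol x$. The errors total $\mathcal O(T^{-4})$, which proves (4). ∎

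### Proof of Theorem 3

Let $p_*=\max_i(1-\Phi(r_i))$, so that $\beta_{\rm R}/d\le p_*\le\beta_{\rm R}$. With $N_0=N_0(\kappa,m,\varepsilon)$ sufficiently large, set
$$N=\max\{N_0,\ln(d/p_*)\},\quad\rho=2\sqrt N,\quad\lambda=16\rho/\kappa,\quad T=9\lambda^2,\quad s=N^{-1/(600m)}.$$
Then $d\le e^N\beta_{\rm R}$. Below, $o(1)$ refers to $N\to\infty$, uniformly in the input.

*Step 1: pruning.* Discard the constraints with $r_i>\rho$. At least one remains, since $p_*\ge e^{-N}$. Scan the others by increasing margin, and keep a constraint if its normal is more than $N^{-2}$ from all those already kept. Let $M$ be the maximum of the kept $Y_i$.

A constraint $j$ removed in the scan has a kept neighbour $i$ with $r_i\le r_j$. Then $Y_j>0$ implies $Y_i>-\rho N^{-2}$, unless $\langle\boldsymbol v_j-\boldsymbol v_i,\boldsymbol z\rangle>\rho N^{-2}$. This exception has probability at most $e^{-2N}$, as does the failure of a constraint with $r_j>\rho$. Hence
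$$\mathbb P(M>-\rho N^{-2})\ge(1-e^{-N})\beta_{\rm R}.\tag{5}$$
From now on, all indices are kept ones.

*Step 2: shifting the threshold.* We use the standard density formula for a Gaussian maximum, as in [20]. The normals are distinct, so $M$ has density $\sum_i\varphi(x+r_i)g_i(x)$, where $g_i(x)=\mathbb P(M=Y_i\mid Y_i=x)$.

Each $g_i$ is non-decreasing, because $Y_j-Y_i$ equals $-(1-R_{ij})Y_i$ plus a term independent of $Y_i$. Therefore
$$\mathbb P(M>x)\ge\sum_i(1-\Phi(x+r_i))g_i(x).$$
Since $\varphi(t)\le(1+t_+)(1-\Phi(t))$, the density at any $x\le0$ is at most $2\rho\,\mathbb P(M>x)$. Integrating gives
$$\mathbb P(M>-u)\le e^{2\rho u}\beta_{\rm R}\qquad(u\ge0).\tag{6}$$

*Step 3: the estimate.* Choose a maximal set of normals that are more than $s$ apart, and call them centres. Assign each normal to a centre within distance $s$. This partitions the indices into cells. Let $M_a$ be the maximum of the $Y_i$ in cell $a$, and let $n_*$ be the largest cell size. Define
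$$\delta=\frac\rho{N^2}+\frac{s\ln(2n_*)+\ell/T}\lambda,\qquad X_i=\lambda(Y_i+\delta),\qquad\pi_i=\frac{e^{\lambda Y_i/s}}{\sum_{j\sim i}e^{\lambda Y_j/s}},$$
where $j\sim i$ means that $j$ is in the cell of $i$. Set
$$Z=\sum_i\pi_i\,e^{X_i+\theta(X_i)},\qquad F=\frac1{1+1/Z}.$$
The weights $\pi_i$ sum to one in each cell, so a group of nearly parallel constraints is counted only once.

The $i$-th term of $Z$ is the reciprocal of
$$\sum_{j\sim i}\exp\big(\lambda(Y_j-Y_i)/s-X_i+\theta(-X_i)\big).$$
Thus $F$ is a level-3 function of $\mathcal O(d^2)$ Gaussian variables, each with variance at most $(3\lambda)^2=T$. The constant 1 is represented using a coordinate that is identically zero.

Let $\beta_{{\rm T},\kappa}$ be $1+\varepsilon/2$ times the approximation of $\mathbb EF$ given by Lemma 1. The cost is $e^{\mathcal O(N/\kappa^2)}$, which is the stated complexity.

*Step 4: safety.* Suppose that $M>-\rho N^{-2}$. In the cell attaining $M$, the indices with $Y_i\ge M-s\ln(2n_*)/\lambda$ carry at least half of the weight $\pi$. They satisfy $X_i\ge\ell/T$, so $\theta(X_i)=\ell$ and $Z\ge e^\ell/2$. By (5), $\mathbb EF\ge(1-o(1))\beta_{\rm R}$. The estimate is therefore safe for large $N_0$.

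*Step 5: arbitrary covariance.* Put $\delta'=\delta+\ell/(\lambda T)$, so that $\lambda\delta'=s\ln n_*+o(1)$. If $M\le-\delta'$, then every $\theta(X_i)$ equals $-\ell$, and
$$F\le Z\le e^{\lambda\delta-\ell}\sum_ae^{\lambda M_a}.\tag{7}$$
Let $u_0=\delta'+(\ln d)/\lambda$. On the event $M\le-u_0$, this gives $F\le e^{-\ell}e^{\lambda(M+u_0)}$. Using $F\le1$ and (6),
$$\mathbb EF\le e^{2\rho u_0}\beta_{\rm R}\Big(1+e^{-\ell}\int_0^\infty\lambda e^{(2\rho-\lambda)u}\,du\Big).$$
The integral is at most 2, and $2\rho u_0=\frac\kappa8(\lambda\delta'+\ln d)\le\kappa\ln d+o(1)$. This proves (i).

*Step 6: bounded local dimension.* For large $N_0$, we have $s\le\sqrt{\kappa/2}$. The hypothesis then gives $n_*\le(2N^2)^m$, so $\lambda\delta'=o(1)$. We claim that, for $u>0$,
$$\sum_a\mathbb P(M_a>-u,\ M\le0)\le(2/s)^me^{\lambda u/2}\beta_{\rm R}.\tag{8}$$

Put $t=4u/\kappa$, so that $\lambda u/2=2t\rho$. If $t>\rho$, the claim follows from $d\le e^N\beta_{\rm R}$. Otherwise, let $E_i$ be the set of $\boldsymbol z$ for which $M\le0$, $Y_i>-u$, and $Y_i$ is the strict maximum of its cell. The left side of (8) equals $\sum_i\mu(E_i)$. Since $\langle\boldsymbol v_i,\boldsymbol z\rangle\le\rho$ on $E_i$, comparison of Gaussian densities gives
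$$\mu(E_i)\le e^{t\rho+t^2/2}\mu(E_i+t\boldsymbol v_i)\le e^{2t\rho}\mu(E_i+t\boldsymbol v_i).$$

At a point of $E_i+t\boldsymbol v_i$, we have $Y_i>t-u>0$, and $Y_i$ is still the strict maximum of its cell. Every $j$ with $R_{ij}\le1-\kappa/4$ has $Y_j\le t-u$. An index $j$ attaining $M$ therefore satisfies $\|\boldsymbol v_j-\boldsymbol v_i\|<\sqrt{\kappa/2}$. The centre of the cell of $i$ is then at distance less than $\sqrt{2\kappa}$ from $\boldsymbol v_j$, so their correlation exceeds $1-\kappa$.

There are at most $(2/s)^m$ such centres, and each cell contributes at most one index $i$. The translated sets thus lie in the failure region and cover each point at most $(2/s)^m$ times. This proves (8).

Integrating (8) against $\lambda e^{-\lambda u}du$ gives
$$\mathbb E\Big[\mathbf 1_{M\le0}\sum_ae^{\lambda M_a}\Big]\le2(2/s)^m\beta_{\rm R}.$$
Together with (6) and (7), this yields
$$\mathbb EF\le\big(e^{2\rho\delta'}+2(2/s)^me^{\lambda\delta-\ell}\big)\beta_{\rm R}=(1+o(1))\beta_{\rm R},$$
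because $(2/s)^m=2^mN^{1/600}$ and $e^\ell\ge N^{1/300}$. This proves (ii). ∎

### Proof of Corollary 1

Use orthonormal coordinates on the span of each group of forms. Replace the feasible set by the convex hull of its points on a grid of mesh $\eta$ in $[-1/\eta,1/\eta]^k$. Every lost point lies outside the grid or within $\sqrt k\,\eta$ of the boundary of the set. The Gaussian surface area of convex sets is bounded in fixed dimension [21], so the lost probability is $\mathcal O_k(\eta)$.

Taking $\eta$ to be a small multiple of $\varepsilon\beta/d$ gives a new risk $\beta_{\rm R}'\in[\beta_{\rm R},\beta_{\rm R}+\varepsilon\beta/2]$. If a hull has empty interior, then $\beta_{\rm R}'=1$ and the test rejects. Otherwise, the hulls are described by $d'$ linear constraints, computable in time polynomial in $d/\beta$. Each neighbourhood in the definition of local dimension spans at most $k(q+1)$ dimensions.

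Accept if Boole's bound for these linear constraints is at most $\beta$. If it is not, then $\beta'_{\rm R}\ge\beta/d'$, so Theorem 3 runs in polynomial time. Apply it with accuracy $\varepsilon/2$, and accept if the estimate is at most $\beta$. Both assertions follow, since $(1+\varepsilon/2)(1-\varepsilon/2)\le1$. ∎
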